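\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dual}{Dual}

\begin{document}

\title{\bf Computing Maximum Entropy Distributions on Adjoint Orbits:\\
A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

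\begin{abstract}
Leake and Vishnoi \cite{LVorbits} proved that the maximum entropy distribution
with a prescribed mean on an adjoint orbit of a compact connected Lie group can
be computed in polynomial time, given an oracle for the orbital integral on a
Cartan subalgebra. Their proof combines a framework for balanced measures, a
description of the affine hull of an orbit, and the Kostant convexity theorem.
We prove the same theorem without any of these. To bound the dual optimum, we
compare the integral over the orbit with a Lebesgue integral over its convex
hull. To place the optimum in the Cartan subalgebra, we note that it is unique,
and so is fixed by the symmetries of the problem. Each argument takes one
paragraph, and the textbook ellipsoid method finishes the proof.
\end{abstract}

\tableofcontents

\section{Introduction}

A compact Lie group $G$ acts on its Lie algebra $\fg$ through the \emph{adjoint
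action} $\Ad$, and $\fg$ carries an inner product preserved by this action; see
Section~\ref{sec:prelim} for the facts we use. For example, the unitary group
$\mathrm{U}(n)$ acts on skew-Hermitian matrices by $\Ad_g X = gXg^{-1}$, and an
orbit consists of all such matrices with a given spectrum. Each orbit
$\cO(F) := \{\Ad_g F : g \in G\}$ has an invariant probability measure $\mu_F$,
namely the law of $\Ad_g F$ for a Haar-random $g$.

\paragraph{The problem.}
A point $A \in \hull(\cO(F))$ is typically the mean of many distributions on
$\cO(F)$. The \emph{maximum entropy distribution} is the one closest to $\mu_F$
in Kullback--Leibler divergence. For $A$ in the relative interior of the hull,
its density is proportional to $e^{-\langle Y^\star, X\rangle}$, where $Y^\star$
minimizes the convex function
\[
  f_A(Y) := \langle Y, A\rangle + \cE_F(Y),
  \qquad
  \cE_F(Y) := \log \int_{\cO(F)} e^{-\langle Y, X\rangle}\, d\mu_F(X).
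\]
The task is to minimize $f_A$ to within $\eps$. There are two obstacles. One
needs an a priori bound on $\|Y^\star\|$, and one may evaluate $\cE_F$ only on a
Cartan subalgebra, which is where the Harish-Chandra formula \cite{HC} applies.

\paragraph{Previous work.}
Leake and Vishnoi solved this problem first for rank-$k$ projections
\cite{LVstoc} and then for all adjoint orbits of compact connected groups
\cite{LVorbits}; see Theorem~\ref{thm:main}. Their proof of the general result,
the only one we know of, has three parts. A covering argument shows that
$\mu_F$ is \emph{balanced}, so that the bounding box theorem of \cite{LVstoc}
applies. An analysis of the invariant subspaces of $\fg$ produces equations for
the affine hull of $\cO(F)$, which the algorithm of \cite{LVstoc} takes as
input. Finally, the Kostant convexity theorem \cite{Kostant} moves the optimum
into the Cartan subalgebra.

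\paragraph{Our contribution.}
We give a direct proof of the full theorem. Beyond the basic facts in
Section~\ref{sec:prelim}, it relies only on the ellipsoid method, which also
underlies the original proof. The three parts above are replaced as follows.

\begin{enumerate}
\item \textbf{Comparison with Lebesgue measure (Lemma~\ref{lem:growth}).}
The average of an exponential function over the orbit is at least its average
over the solid body $\hull(\cO(F))$. The assumption on $A$ supplies a ball in
this body, and integrating over a smaller ball inside it bounds $Y^\star$. We
never estimate the $\mu_F$-measure of a set. If $d = \dim \fg$ and $A$ is at
distance $\eta$ from the relative boundary, the lemma gives
$\|Y^\star\| \le \frac{2d}{\eta}\log\frac{2\|F\|}{\eta}$, slightly better than
the bound $\frac{2d}{\eta}\log\frac{8\sqrt d\,\|F\|}{\eta}$ of \cite{LVorbits}.

\item \textbf{Symmetry of the optimum (Lemma~\ref{lem:cartan}).}
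Being unique, $Y^\star$ is fixed by every group element that fixes $A$. It
therefore commutes with the Cartan subalgebra, and so belongs to it. This needs
neither Kostant's theorem, nor the Weyl group, nor the fact that every orbit
meets a Cartan subalgebra.

\item \textbf{No affine equalities.}
We run the ellipsoid method on a full-dimensional cube in the Cartan subalgebra.
Directions in which $f_A$ is constant do no harm there, so the affine hull of
the orbit never has to be determined.
\end{enumerate}

\noindent
The oracle for $\cE_F$ is a hypothesis of the theorem. Its construction for the
classical groups is a separate matter, treated in
\cite[Sections 5 and 6]{LVorbits}.

\paragraph{Connection to majorization and symmetry reduction.}
The ingredients of our proof have precedents. That an orbital integral can only
decrease when $F$ moves into the convex hull of its orbit is the easy direction
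of a theorem of McSwiggen and Novak \cite[Theorem 3]{MN}, extending work of Sra
\cite{Sra} on the unitary group. We prove it by the same convexity argument;
what we add is to integrate it over the hull to get a bounding box. Bounding a
dual optimum by means of a ball around $A$ goes back to Singh and Vishnoi
\cite{SV}, and a bound for Lebesgue measure on a convex body appears in
\cite[Corollary 6.6]{LVstoc}. That a symmetric convex program has a symmetric
optimum is a standard principle; see, e.g., \cite{GP}. Existence and uniqueness
of $Y^\star$ are classical for exponential families, and Neeb \cite{Neeb}
studies them for coadjoint orbits of general Lie groups.

\section{Preliminaries} \label{sec:prelim}

Throughout, $G$ is a compact connected Lie group with Haar probability measure
$dg$. Its Lie algebra $\fg$ has dimension $d$ and an $\Ad$-invariant inner
product $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$. We refer to
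\cite{Knapp} for background.

\paragraph{The adjoint action.}
Write $\fg = \fz \oplus \fs$, where $\fz$ is the center and
$\fs = \fg_1 \oplus \cdots \oplus \fg_n$ is a sum of simple ideals. We have
$\Ad_{\exp X} = e^{\ad_X}$, where $\ad_X Y = [X,Y]$. Since a connected group is
generated by exponentials, each $\Ad_g$ fixes $\fz$ pointwise and preserves
every $\fg_i$. The summands $\fz, \fg_1, \ldots, \fg_n$ are mutually orthogonal.
Indeed, $\fg_i = [\fg_i,\fg_i]$, and invariance gives
$\langle [X,X'], W\rangle = \langle X, [X',W]\rangle = 0$ for $X, X' \in \fg_i$
and $W$ in any other summand.

\paragraph{Cartan subalgebras.}
Each $\fg_i$ comes with a Cartan (that is, maximal Abelian) subalgebra $\fh_i$
and an orthonormal basis of $\fh_i$. Then
$\fh := \fh_1 \oplus \cdots \oplus \fh_n$ is maximal Abelian in $\fs$, and these
bases together identify $\fh$ isometrically with $\R^m$, where $m \le d$.
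Inputs in $\fz \oplus \fh$ are given by rational coordinates in these bases and
in an arbitrary basis of $\fz$.

\section{Framework and Result}

\subsection{The Maximum Entropy Framework} \label{sec:framework}

Fix $F \in \fg$ and set
\[
  \cK := \hull(\cO(F)), \qquad V := \spn\{X - X' : X, X' \in \cO(F)\}.
\]
Both sets are $\Ad$-invariant. For $A \in \cK$, the affine hull of $\cK$ is
$A + V$. We say that $A$ is in the \emph{$\eta$-interior} of $\cK$ if $\cK$
contains the ball of radius $\eta$ about $A$ in this affine space. The dual
program $\dual_F(A)$ is to minimize
\begin{equation} \label{eq:f}
  f_A(Y) = \log \int_G e^{\langle Y,\, A - \Ad_g F\rangle}\, dg
\end{equation}
over $Y \in V$. Note that $f_A(0) = 0$. Since $A - \Ad_g F \in V$, the value
$f_A(Y)$ depends only on the orthogonal projection of $Y$ onto $V$. Thus an
optimum of $\dual_F(A)$ minimizes $f_A$ on all of $\fg$.

The second derivative of $f_A$ at $Y$ in the direction $W$ is the variance of
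$\langle W, X\rangle$ under the probability measure proportional to
$e^{-\langle Y,X\rangle} d\mu_F(X)$. This measure has support $\cO(F)$, on which
$\langle W, \cdot\rangle$ is nonconstant when $0 \neq W \in V$. Hence
\emph{$f_A$ is convex on $\fg$ and strictly convex on $V$}.

\subsection{Main Result}

A \emph{strong counting oracle} for $\cE_F$ on $\fh$ returns the value and the
gradient of $\cE_F|_{\fh}$ at a given point of $\fh$.

\begin{theorem}[\textbf{General algorithm}; {\cite[Theorem 3.2]{LVorbits}}]
\label{thm:main}
In the setting of Section~\ref{sec:prelim}, let $F, A \in \fz \oplus \fh$, with
$A$ in the $\eta$-interior of $\hull(\cO(F))$, and let $\eps > 0$. Then
$\dual_F(A)$ has a unique optimum $Y^\star$. From these data and a strong
counting oracle for $\cE_F$ on $\fh$, one can compute a point $Y^\circ \in \fh$
satisfying
\[
  f_A(Y^\circ) \le f_A(Y^\star) + \eps
\]
in time polynomial in $d$, $\eta^{-1}$, $\log(\eps^{-1})$, and the bit lengths
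of $A$ and $F$.
\end{theorem}

\noindent
As in \cite{LVorbits}, the proof treats the oracle as exact and computes its
search region from $\eta$. Section~\ref{sec:other} shows that either convention
can be dropped.

\section{Proof of the Main Result} \label{sec:proof}

We give the three steps of the proof first. The ellipsoid theorem and the two
lemmas that they use follow in the subsections.

Write $F = Z + F'$ with $Z \in \fz$ and $F' \in \fh$, and let
$r := 1 + \lceil \|F'\|_1 \rceil$, the norm being taken in $\R^m$. Since
$\cO(F) = Z + \cO(F')$, we have $V \subseteq \fs$, and $\cK$ lies in the ball of
radius $r$ about $Z$. In particular, \eqref{eq:f} gives
\begin{equation} \label{eq:range}
  |f_A(Y)| \le 2r\|Y\| \qquad \text{for all } Y \in \fg.
\end{equation}
If $m = 0$, then $V = \{0\}$ and we return $0$. Otherwise we may assume that
$\eps \le 1$ and, after rounding it up, that $\eta^{-1}$ is a positive integer.
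Put
\[
  R := 2d\,\eta^{-1} \lceil \log_2(2r/\eta) \rceil .
\]

\textbf{(1) Bound the optimum.}
By Lemma~\ref{lem:growth}, $f_A(Y) > 0 = f_A(0)$ for all $Y \in V$ with
$\|Y\| > R$. So $f_A$ attains its minimum over $V$ at a point $Y^\star$ with
$\|Y^\star\| \le R$. This point is unique by strict convexity.

\textbf{(2) Locate the optimum.}
By Lemma~\ref{lem:cartan}, $Y^\star \in \fh$. Hence $Y^\star$ lies in the cube
$Q := [-R,R]^m \subseteq \fh$.

\textbf{(3) Minimize over the cube.}
For $Y \in \fh$, the term $\langle Y, A\rangle$ is the dot product of $Y$ with
the $\fh$-coordinates of $A$. One oracle call therefore gives the value and
gradient of $f_A|_{\fh}$. By \eqref{eq:range}, $|f_A| \le M := 2rmR$ on $Q$.
Theorem~\ref{thm:ellipsoid} now returns $Y^\circ \in Q$ with
$f_A(Y^\circ) \le f_A(Y^\star) + \eps$ after
\[
  O\!\left(m^2 \log \frac{2dr}{\eta\eps}\right)
\]
iterations. Since $\log r$ is at most linear in the bit length of $F$, the
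running time is polynomial in the stated parameters. So is the bound $R$ on the
coordinates of the oracle queries. \qed

\subsection{Ellipsoid Method}

We use the standard guarantee for the ellipsoid method, specialized to a cube.

\begin{theorem}[\textbf{Ellipsoid method}; see {\cite[Theorem 2.4]{Bubeck}}]
\label{thm:ellipsoid}
Let $f : \R^m \to \R$ be a differentiable convex function with $|f| \le M$ on
$Q = [-R,R]^m$, and let $0 < \eps \le M$. The ellipsoid method finds $y \in Q$
with $f(y) \le \min_Q f + \eps$ in $O(m^2\log(2mM/\eps))$ iterations. Each
iteration uses $O(m^2)$ arithmetic operations and at most one evaluation of $f$
and $\nabla f$, at a point of $Q$.
\end{theorem}

\subsection{Bounding Box}

\begin{lemma}[\textbf{Growth of the dual objective}] \label{lem:growth}
Suppose that $\cK$ lies in a ball of radius $r$ and that $A$ is in the
$\eta$-interior of $\cK$, where $0 < \eta \le r$. Then
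\[
  f_A(Y) \ge \frac{\eta}{2}\|Y\| - d \log\frac{2r}{\eta}
  \qquad \text{for all } Y \in V.
\]
\end{lemma}

\begin{proof}
We may assume $Y \ne 0$. The function
\[
  \varphi(X) := \int_G e^{\langle Y,\, A - \Ad_g X\rangle}\, dg
\]
is convex in $X$. By invariance of $dg$, it equals $e^{f_A(Y)}$ at every point
of $\cO(F)$. Hence $\varphi \le e^{f_A(Y)}$ on $\cK$. Let $dX$ and $\vol$ denote
Lebesgue measure on $A + V$, and let $B \subseteq \cK$ be the ball in $A+V$ with
radius $\eta/2$ and center $A - \frac{\eta}{2}\, Y/\|Y\|$. Then
\[
  \vol(\cK)\, e^{f_A(Y)}
  \;\ge\; \int_{\cK} \varphi(X)\, dX
  \;=\; \int_{\cK} e^{\langle Y, A - X\rangle}\, dX
  \;\ge\; \int_{B} e^{\langle Y, A - X\rangle}\, dX
  \;\ge\; \vol(B)\, e^{\eta\|Y\|/2}.
\]
The equality holds by Fubini's theorem, because each $\Ad_g$ maps $\cK$
isometrically onto itself. The last step is Jensen's inequality. Finally, $\cK$
lies in a ball of $A+V$ of radius at most $r$, so
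$\vol(\cK)/\vol(B) \le (2r/\eta)^{\dim V} \le (2r/\eta)^d$.
\end{proof}

\subsection{Restriction to the Cartan Subalgebra}

\begin{lemma}[\textbf{Symmetry of the optimum}] \label{lem:cartan}
If $A \in \fz \oplus \fh$ and $Y^\star$ is the unique minimizer of $f_A$ on $V$,
then $Y^\star \in \fh$.
\end{lemma}

\begin{proof}
Let $H \in \fh$ and $t \in \R$. The orthogonal map $\Ad_{\exp(tH)}$ preserves
$V$ and $\mu_F$, and it fixes $A$ because $[H,A] = 0$. It therefore preserves
$f_A$, and uniqueness gives $\Ad_{\exp(tH)} Y^\star = Y^\star$. Differentiating
at $t = 0$ yields $[H, Y^\star] = 0$. Since $Y^\star \in V \subseteq \fs$ and
$\fh$ is maximal Abelian in $\fs$, we conclude that $Y^\star \in \fh$.
\end{proof}

\section{Other Computability Issues} \label{sec:other}

The proof of Theorem~\ref{thm:main} is complete. We close with three variants,
which show that it adapts to stricter conventions on the input and output.

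\paragraph{Finite precision.}
Suppose that we work on a Turing machine and that the oracle returns only
rational approximations to $\cE_F(Y)$, of any requested accuracy. In place of
Theorem~\ref{thm:ellipsoid} we use \cite[Theorem 4.3.13]{GLS}, applied to the
ball of radius $R+1$. It says that, given such an oracle for a convex function
$p : \R^m \to \R$ and a rational $\eps \in (0,1]$, one can find in
oracle-polynomial time a rational $y$ with $p(y) \le p(x) + \eps$ for all
$\|x\| \le R$. On $\fh = \R^m$, take
\[
  p(Y) := \max\Big\{ f_A(Y),\ \frac{2r}{R}\big(\|Y\|^2 - 2R^2\big) \Big\}.
\]
By \eqref{eq:range}, the first term attains the maximum when $\|Y\| \le R$, and
the second does when $\|Y\| \ge 2R$. Thus $p$ can be approximated in polynomial
time using queries of norm at most $2R$. The output satisfies
$f_A(Y^\circ) \le p(Y^\circ) \le p(Y^\star) + \eps = f_A(Y^\star) + \eps$.

\paragraph{An output in $V$.}
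The point $Y^\circ$ and its projection onto $V$ give the same objective value
and the same distribution. If the projection is wanted, it is obtained by
deleting coordinates, because
\begin{equation} \label{eq:V}
  V = \bigoplus_{i \,:\, F_i \ne 0} \fg_i ,
\end{equation}
where $F_i$ is the component of $F$ in $\fg_i$. Indeed, every $\Ad_g F - F$ lies
in the right-hand side. Conversely, if $F_i \ne 0$, then $V \cap \fg_i$ contains
the nonzero space $[\fg_i, F] = [\fg_i, F_i]$ of tangent vectors to the orbit.
Being $\Ad$-invariant, $V \cap \fg_i$ is an ideal of the simple algebra $\fg_i$,
and so equals $\fg_i$.

\paragraph{Unknown $\eta$.}
By \eqref{eq:V}, $V \cap \fh$ is a known coordinate subspace of $\R^m$, and it
contains $Y^\star$. If it is zero, return $0$. Otherwise, for
$\rho = 1, 2, 4, \ldots$, use Theorem~\ref{thm:ellipsoid} to minimize $f_A$ to
within $1$ on each facet of the cube
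$\{Y \in V \cap \fh : \|Y\|_\infty \le \rho\}$. Stop when all the values found
exceed $1$. By Lemma~\ref{lem:growth}, this happens at the latest when
$\eta\rho/2 > 1 + d\log(2r/\eta)$. At that point $f_A > 0$ on the boundary of
the cube, whereas $f_A \le 0$ on the segment from $0$ to $Y^\star$. So $Y^\star$
is inside the cube, and step (3) applies with $\rho$ in place of $R$.

\end{document}
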